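# Last-Iterate Lower Bounds for Regularized Primal-Dual Policy Gradient in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far retuning can improve the last-iterate guarantee of the PDR-ANPG algorithm of Mondal and Aggarwal. For complete policy classes they prove a sample complexity of $\tilde{\mathcal O}(\epsilon^{-4})$, against a known lower bound of $\Omega(\epsilon^{-2})$. We show that, with softmax policies, the exponent $4$ is exact on almost every finite Constrained Markov Decision Process (CMDP) whose constraint binds, even if the natural gradient is exact and free. We measure the expected positive parts of the optimality gap and the constraint violation. With constant parameters, accuracy $\epsilon$ requires $\Omega(\epsilon^{-4})$ iterations. Over all deterministic schedules of small step sizes, small regularization weights and arbitrary batch sizes, the best rate that holds at all times is $\Theta(N^{-1/4})$ after $N$ rollouts. The scope of these bounds is sharp: a schedule that both varies in time and knows the target accuracy needs only $\mathcal O(\epsilon^{-2-\delta})$ iterations, for any $\delta>0$.

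## 1 Introduction

In a CMDP, an agent maximizes its discounted reward subject to a constraint on a discounted cost. Primal-dual methods solve this problem with $\tilde{\mathcal O}(\epsilon^{-2})$ samples if performance is averaged over the iterates (Mondal & Aggarwal, 2024). The iterates themselves oscillate, so the policy that is finally deployed can be unsafe.

Regularization damps the oscillation. Mondal & Aggarwal (2026), cited below as [MA], add an entropy term and a quadratic dual term to the Lagrangian and estimate the natural policy gradient (NPG) in an accelerated inner loop. For complete policy classes, their algorithm PDR-ANPG has an $\mathcal O(\epsilon)$-accurate last iterate after $\tilde{\mathcal O}(\epsilon^{-4})$ samples. They leave the gap to $\Omega(\epsilon^{-2})$ open. This leads to the following question.

> Is the exponent $4$ a loss in the analysis, a result of the chosen parameters, or a property of the regularized update?

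### 1.1 Contribution and Challenges

| Result | Parameters | Lower bound | Upper bound |
|---|---|---|---|
| Vaswani et al. (2022) | Any algorithm, worst case | $\Omega(\epsilon^{-2})$ | |
| [MA] | Constant | | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| **Theorem 1** | Constant | $\Omega(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4}\log\frac1\epsilon)$ |
| **Theorem 2** | One schedule for all $\epsilon$ | rate $N^{-1/4}$ | rate $N^{-1/4}$ |
| **Theorem 3** | Schedule tuned to $\epsilon$ | | $\mathcal O(\epsilon^{-2-\delta})$ |

*Table 1: Last-iterate sample complexity. The last three rows concern the update of [MA] and hold separately for almost every finite CMDP with a binding constraint.*

Table 1 gives our answer. Near the optimum, the policy and the multiplier form an undamped oscillator. A regularization weight $\tau$ damps it at rate $\mathcal O(\tau)$, but also shifts the constraint value by $\Theta(\tau)$. An $\epsilon$-accurate run therefore remembers its noise over a total step size of order $1/\epsilon$. Spreading $N$ rollouts over that stretch injects variance of order at least $\epsilon^{-2}/N$, and this must be $\mathcal O(\epsilon^2)$.

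There are three obstacles to turning this picture into a proof. A varying $\tau$ forces the oscillator and can cancel a deterministic oscillation, as Theorem 3 shows. The optimal logits are typically infinite, so there is no point at which to linearize. Finally, we may assume only a first-moment bound on the policy error, which says nothing directly about the multiplier or its projection.

We remove the forcing by comparing two runs that share their past. We show that the Jacobian of the update differs from a fixed matrix by an amount controlled by the policy error, the multiplier error and $\tau$. We then bound the last two by the first. Thus the assumed accuracy of the algorithm limits how fast it can forget noise.

### 1.2 Related Works

**Constrained MDP:** The doubly regularized Lagrangian and its potential function are due to Ding et al. (2023). Further last-iterate upper bounds appear in Müller et al. (2024), Montenegro et al. (2024) and Lu et al. (2026a,b). The $\tilde{\mathcal O}(\epsilon^{-3.5})$ bound of Lu et al. (2026b) counts gradient evaluations and uses separate primal and dual parameters, so it is consistent with our results. We know of no earlier lower bound above $\epsilon^{-2}$ for the update studied here.

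**Games and stochastic approximation:** The oscillation of Lagrangian and game dynamics is well known (Stooke et al., 2020; Mertikopoulos et al., 2018). Hsieh et al. (2020) show that unregularized stochastic extragradient fails on a bilinear game for every step size sequence. Zheng et al. (2026) give upper bounds for perturbed variants. Fiegel et al. (2025) obtain a worst-case $T^{-1/4}$ barrier for uncoupled bandit learning in matrix games. Their barrier comes from the players' lack of information, whereas ours concerns one update rule on each fixed instance. Using accumulated noise to rule out convergence goes back to Pemantle (1990). Theorem 3 uses the classical all-orders adiabatic expansion (Lenard, 1959).

## 2 Notations

| Notation | Definition |
|---|---|
| $Q^\pi_g,V^\pi_g,A^\pi_g,J^\pi_g$ | Discounted values and advantage for utility $g$, with $J_g^\pi=\mathbf E_{s\sim\rho}V_g^\pi(s)$ |
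| $d^\pi,\nu^\pi$ | Normalized state and state-action occupancy measures |
| $\Gamma$ | $1/(1-\gamma)$ |
| $z=(\theta,\lambda)$ | Primal and dual parameters |
| $e(\theta)$, $y$ | $\Vert\pi_\theta-\pi^*\Vert$ and $\lambda-\lambda^*$, written $e_k,y_k$ at iteration $k$ |
| $\eta_k,\tau_k,b_k$ | Step size, regularization weight and batch size |
| $\mathbf E_k$ | Expectation given the past at the start of iteration $k$ |

*Table 2: Main notations.*

Norms are Euclidean. The letter $C$ and the symbol $\mathcal O(\cdot)$ denote constants that depend only on the CMDP, on $\lambda_{\max}$ and on the constants of Assumption 2, unless stated otherwise. They do not depend on the schedule.

## 3 Formulation

Consider a CMDP $(\mathcal S,\mathcal A,r,c,P,\gamma,\rho)$ with finite $\mathcal S$ and $\mathcal A$, rewards in $[0,1]$, costs in $[-1,1]$, $\gamma\in[0,1)$, and $\rho(s)>0$ for all $s$. The problem is
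$$\max_\pi J_r^\pi\quad\text{subject to}\quad J_c^\pi\ge0.\tag{1}$$
If $\pi^*$ solves (1), the error of a policy is
$$\mathrm{Err}(\pi)=[J_r^{\pi^*}-J_r^\pi]_++[-J_c^\pi]_+ .$$
Theorem 1 of [MA] is stated without the positive parts. Its proof bounds the distance between policies by Pinsker's inequality, and so also bounds $\mathbf E[\mathrm{Err}]$. The positive parts prevent a violation in one run from cancelling slack in another.

**Assumption 1.** Some policy has $J_c^\pi\ge c_{\rm slat}>0$. The solution $\pi^*$ of (1) is unique and is not deterministic.

This is the typical situation when the constraint matters.

**Lemma 1.** *Fix $P,\gamma,\rho$. Assumption 1 holds for Lebesgue-almost every $(r,c)$ such that (1) is feasible and no maximizer of $J_r^\pi$ is feasible.*

As in [MA], let $\Lambda=[0,\lambda_{\max}]$ with $\lambda_{\max}=4\Gamma/c_{\rm slat}$. Let $\lambda^*$ be an optimal multiplier, and define
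$$A^*=A^{\pi^*}_{r+\lambda^*c},\qquad \varpi=\Gamma\big(\mathbf E_{\nu^{\pi^*}}[(A_c^{\pi^*})^2]\big)^{1/2}.$$
Call a pair $(s,a)$ *supported* if $\pi^*(a|s)>0$.

**Lemma 2.** *Under Assumption 1, the following hold.*

(a) *$A^*\le0$, with equality on supported pairs.*

(b) *$\varpi>0$, $0<\lambda^*\le\lambda_{\max}/4$ and $J_c^{\pi^*}=0$.*

(c) *One state has two supported actions, and every other state has one.*

(d) *$C^{-1}\|\pi-\pi^*\|\le\mathrm{Err}(\pi)\le C\|\pi-\pi^*\|$ for every policy $\pi$.*

## 4 Algorithm Description

We use softmax policies $\pi_\theta(a|s)\propto\exp\theta(s,a)$, with $\theta$ in the space $\Theta$ of arrays whose rows sum to zero. Let $[\cdot]^\circ$ subtract the mean of each row, and put $\psi_\theta=-\log\pi_\theta$. The regularized Lagrangian is
$$\mathcal L_\tau(\pi,\lambda)=J^\pi_{r+\lambda c}+\tau\big(\mathcal H(\pi)+\tfrac12\lambda^2\big),\qquad \mathcal H(\pi)=J^\pi_{-\log\pi}.$$
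The class is complete ($\epsilon_{\rm bias}=0$), and its NPG is
$$\omega^*_\tau(z)=\Gamma\big[A^{\pi_\theta}_{r+\lambda c+\tau\psi_\theta}\big]^\circ=f(\theta)+y\,u(\theta)+\tau\big(h(\theta)-\Gamma\theta\big),\tag{2}$$
where $f=\Gamma[Q^{\pi_\theta}_{r+\lambda^*c}]^\circ$, $u=\Gamma[Q_c^{\pi_\theta}]^\circ$ and $h=\Gamma[\gamma PV^{\pi_\theta}_{\psi_\theta}]^\circ$ are bounded functions of the policy.

A *schedule* is a deterministic sequence of numbers $\eta_k>0$, $\tau_k\in[0,1]$ and integers $b_k\ge1$, with $\sum_k\eta_k=\infty$. The outer loop of PDR-ANPG with this schedule is
$$\theta_{k+1}=\theta_k+\eta_k\omega_k,\qquad\lambda_{k+1}=\mathcal P_\Lambda\big[(1-\eta_k\tau_k)\lambda_k-\eta_k\hat J_k\big].\tag{3}$$
Here $\hat J_k$ averages $b_k$ fresh copies of the estimator of [MA]. That estimator sums the costs along a rollout of $\pi_{\theta_k}$ which starts from $\rho$ and stops after each step with probability $1-\gamma$. We write $N_k=\sum_{j<k}b_j$. Our lower bounds do not charge for the samples used to compute $\omega_k$.

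**Assumption 2.** There are $M>0$ and $R\in(0,\infty]$ such that, whenever $e_k\le R$,
$$\|\mathbf E_k\omega_k-\omega^*_{\tau_k}(z_k)\|\le M\eta_k/b_k,\qquad \mathbf E_k\|\omega_k-\omega^*_{\tau_k}(z_k)\|^2\le M/b_k .$$

The exact NPG satisfies this with $R=\infty$. So does $\Gamma[\hat Q]^\circ$, where $\hat Q(s,a)$ averages $b_k$ such rollouts from $(s,a)$ with utility $r+\lambda_kc+\tau_k\psi_{\theta_k}$. Indeed, the first term of each rollout is deterministic, and $\sum_a\pi(a|s)\log^2\pi(a|s)$ is bounded.

Assumption 2 is also the accuracy that [MA] prescribe. They take $b_k=1$ and $H=40G^2\mu_F^{-1}\log(1/\eta)$ inner steps, where $G$ bounds the score. At any $\theta_k$ whose Fisher matrix is at least $\mu_FI$, their Lemma 8 then gives bias $\mathcal O(\eta)$ and mean squared error $\mathcal O(1)$.

**Example.** Take one state, $\gamma=0$, and two actions with $(r,c)=(1,-1)$ and $(0,1)$. Then $\pi^*$ is uniform and Assumption 1 holds. The Fisher information is bounded below near $\pi^*$. Our lower bounds therefore apply to PDR-ANPG with its own sampler and inner loop on this two-armed bandit.

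We do not impose a Fisher bound at every parameter. Naskar et al. (2026) show for MDPs that such a bound, with bounded scores and $\epsilon_{\rm bias}=0$, makes the objective constant. We therefore also prove the matching upper bounds directly.

## 5 Last-Iterate Lower Bound Analysis

Assumptions 1 and 2 are in force from now on.

### 5.1 Analysis of a Single Run

The mean direction of (3) is $\mathcal G_\tau(z)=(\omega_\tau^*(z),\,-J_c(\theta)-\tau\lambda)$. Define $u^*=\Gamma[A_c^{\pi^*}]^\circ$ and $v^*(s,a)=\Gamma\nu^{\pi^*}(s,a)A_c^{\pi^*}(s,a)$. Both lie in $\Theta$, and $\langle u^*,v^*\rangle=\varpi^2$. For $(\vartheta,l)\in\Theta\times\mathbb R$, put
$$L(\vartheta,l)=(l\,u^*,-\langle v^*,\vartheta\rangle),\qquad \mathsf Z(\vartheta,l)=\frac{\langle v^*,\vartheta\rangle}{\varpi}-\mathrm il,\qquad \mathsf Y(\vartheta,l)=\vartheta-\frac{\langle v^*,\vartheta\rangle}{\varpi^2}u^*.$$
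Then $|\mathsf Z|+\|\mathsf Y\|$ is a norm, and
$$\mathsf Z\circ L=\mathrm i\varpi\,\mathsf Z,\qquad\mathsf Y\circ L=0.\tag{4}$$
So $L$ generates a rotation of frequency $\varpi$ and contracts no direction. The position of this oscillator is
$$x(\theta)=\frac1\varpi\sum_{(s,a)\text{ supported}}v^*(s,a)\log\frac{\pi_\theta(a|s)}{\pi^*(a|s)}=\frac{\langle v^*,\theta\rangle}{\varpi}+\text{const}.$$

**Lemma 3.** (a) *For all $z,z'\in\Theta\times\Lambda$ and $\tau\in[0,1]$,*
$$\|\mathcal G_\tau(z)-\mathcal G_\tau(z')-L(z-z')\|\le C\big(e(\theta)+e(\theta')+|y|+|y'|+\tau\big)\|z-z'\|.$$
(b) *There is $R_0\in(0,R]$ such that, if $e(\theta)\le R_0$, then $|x(\theta)|\le Ce(\theta)$, the cost of one rollout has variance at least $1/C$, and*
$$\langle v^*,\omega^*_\tau(z)\rangle=\varpi^2y+\mathcal O(e(\theta)+\tau).\tag{5}$$

When $e_k\le R_0$, write the estimation error $(\omega_k-\omega^*_{\tau_k}(z_k),\,J_c(\theta_k)-\hat J_k)$ as $\beta_k+\xi_k$, where $\beta_k$ is its conditional mean. Otherwise, for the analysis only, put $\beta_k=0$ and $\xi_k=(0,\pm b_k^{-1/2})$ with a fresh fair sign. Let $\xi_k^\lambda$ be the dual component. In both cases $\mathbf E_k\xi_k=0$ and
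$$\|\beta_k\|\le\frac{M\eta_k}{b_k},\quad \mathbf E_k\|\xi_k\|^2\le\frac C{b_k},\quad \mathbf E_k(\xi_k^\lambda)^2\ge\frac1{Cb_k},\quad \mathbf E_k(\xi_k^\lambda)^4\le\frac C{b_k^2}.\tag{6}$$

Suppose $\eta_k\le T_0$ for all $k\ge k_0$. Cut these iterations into *blocks* $I_i=[k_i,k_{i+1})$, each ending as soon as its step sizes sum to at least $T_0$. Each sum then lies in $[T_0,2T_0]$. Define
$$\sigma_i^2=\sum_{k\in I_i}\frac{\eta_k^2}{b_k},\qquad\bar\tau_i=\sum_{k\in I_i}\eta_k\tau_k,$$
$$W_i=e_{k_i}+e_{k_{i+1}}+\sum_{k\in I_i}\eta_ke_k+\sigma_i+\max_{j\in I_i}\Big\|\sum_{k=k_i}^j\eta_k\xi_k\Big\|.$$
The next lemma says that accurate policies force an accurate multiplier. It also fixes $T_0$.

**Lemma 4.** *There are constants $0<T_0\le\min\{1,1/(2\varpi)\}$ and $w_0>0$ with the following property. If $W_i+\bar\tau_i\le w_0$, then for $k_i\le k\le k_{i+1}$,*
$$e_k\le R_0,\qquad|y_k|\le C(W_i+\bar\tau_i)\le\lambda^*/2.$$
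*In particular, the projection in (3) is inactive on $I_i$.*

Let $(\pi_\tau^*,\lambda_\tau^*)$ be the saddle point of $\mathcal L_\tau$, and let $\theta^*_\tau$ be the logits of $\pi^*_\tau$. The potential of Ding et al. (2023) and [MA] is
$$\Phi^\tau(z)=\sum_sd^{\pi^*_\tau}(s)\,\mathrm{KL}\big(\pi^*_\tau(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)+\tfrac12(\lambda-\lambda_\tau^*)^2 .$$

**Lemma 5.** *The following hold for all sufficiently small $\tau>0$.*

(a) *$\|\pi_\tau^*-\pi^*\|+|\lambda_\tau^*-\lambda^*|\le C\tau$ and $\log\pi_\tau^*=A^*/\tau+\mathcal O(1)$. Moreover, $A^*<0$ on unsupported pairs.*

(b) *$e(\theta)\le C(\tau+\sqrt{\Phi^\tau(z)})$ and $\Phi^{\tau/2}(z)\le C(\Phi^\tau(z)+\tau^2)$.*

(c) *If $\tau_k=\tau$, $\eta_k\le1$ and $e_k\le R$, then $\mathbf E_k\Phi^\tau(z_{k+1})\le(1-\eta_k\tau)\Phi^\tau(z_k)+C\eta_k^2$.*

Part (c) is the recursion of [MA, Lemma 6], with a remainder that needs no Fisher bound.

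### 5.2 Analysis of a Pair of Runs

Two runs $z_k,z'_k$ with the same schedule form a *$\Delta$-pair at $k_0$* if $\theta_{k_0}=\theta'_{k_0}$, $\lambda_{k_0}-\lambda'_{k_0}$ equals the deterministic number $\Delta\ge0$, and they evolve independently given the past at $k_0$. Any run gives a $0$-pair when its future is resampled. The following lemma is the core of the paper.

**Lemma 6.** *There is a constant $\kappa\in(0,T_0]$ with the following property. Consider a $\Delta$-pair at $k_0$, with $\eta_k,\tau_k\le\kappa$ for $k\ge k_0$. Let $m\ge1$, and let $\mathcal B$ be an event of probability at least $1-\kappa$. Suppose that numbers $\epsilon_0,\dots,\epsilon_m$ satisfy*
$$\mathbf E[(e_k+e_k')\mathbf 1_{\mathcal B}]\le\epsilon_i\ \ (k_i\le k\le k_{i+1}),\qquad\sum_{i=0}^m(\epsilon_i+\sigma_i)\le\kappa,$$
*and that $\sigma_m^2\le4\sum_{i<m}\sigma_i^2$. Then*
$$\sum_{i=0}^m\bar\tau_i\le1\qquad\text{and}\qquad\Delta^2+\sum_{i<m}\sigma_i^2\le C\epsilon_m^2 .$$

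Thus, as long as the errors sum to less than a constant, the initial offset and all the injected noise remain visible in the current policy.

### 5.3 Optimality Gap and Constraint Violation

Below, $\kappa_0>0$ is a sufficiently small constant. The bound of [MA] depends on the starting point only through $\Phi^\tau(z_0)$. We first consider guarantees of that form.

**Theorem 1 (constant parameters).** *Let $b_k=1$, and let $\eta_k=\eta$ and $\tau_k=\tau$ lie in $(0,\kappa_0]$. Assume that the law of $(\omega_k,\hat J_k)$ given the past depends only on $z_k$. Let $\epsilon$ be sufficiently small.*

(a) *If $\mathbf E[\mathrm{Err}(\pi_{\theta_K})]\le\epsilon$ for every start with $\Phi^\tau(z_0)\le1$, then*
$$\tau\le C\epsilon,\qquad\eta\le C\epsilon^3,\qquad\eta K\ge\frac1{C\epsilon}.$$
*In particular, $K=\Omega(\epsilon^{-4})$.*

(b) *If $R=\infty$, some choice of $\eta,\tau$ gives this guarantee with $K=\mathcal O(\epsilon^{-4}\log(1/\epsilon))$.*

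**Theorem 2 (arbitrary schedules).** (a) *For every starting point and every schedule with $\eta_k,\tau_k\le\kappa_0$ for all large $k$,*
$$\limsup_{k\to\infty}\;N_k^{1/4}\,\mathbf E[\mathrm{Err}(\pi_{\theta_k})]\ge1/C .$$
(b) *If $R=\infty$, one such schedule makes this limit superior finite for every starting point.*

Theorem 1 allows tuning to $\epsilon$, and Theorem 2 allows variation in time. Allowing both removes the barrier. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac34,\infty)$.

**Theorem 3 (a final ramp).** *Let $R=\infty$ and $\alpha\in(0,\frac14]$. Put $\tau=\epsilon^\alpha$, $\eta_k=\eta=\epsilon^2\tau$ and $b_k=1$. Run $\lceil2\log(1/\epsilon)/(\eta\tau)\rceil$ iterations with weight $\tau$. Then run $\lceil1/(\eta\tau)\rceil$ iterations with weights $\tau\varphi(\eta\tau j)$, $j=0,1,\dots$. The final policy has expected error $\mathcal O(\epsilon)$, and the number of iterations is $\mathcal O(\epsilon^{-2-2\alpha}\log(1/\epsilon))$. Here the constants also depend on $\alpha$, $\varphi$ and the starting point.*

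We close with three remarks.

Firstly, for $\epsilon_{\rm bias}=0$, [MA] choose $\tau=\epsilon$ and $\eta=\epsilon^3$. By Theorem 1, neither can be increased by more than a constant factor. No improvement of the inner loop helps, since the exact NPG is covered.

Secondly, [MA] ask for a high-probability guarantee. An error of at most $\epsilon$ with probability $1-\epsilon$ implies $\mathbf E[\mathrm{Err}]=\mathcal O(\epsilon)$, so our lower bounds apply to it. We claim no lower bound for the signed quantities $J_r^{\pi^*}-\mathbf E J_r$ and $\mathbf E[-J_c]$. A uniformly drawn iterate already makes those small with $\tilde{\mathcal O}(\epsilon^{-2})$ samples (Mondal & Aggarwal, 2024).

Finally, our lower bounds concern the update (3) and are not information-theoretic. All constants depend on the instance, so Theorem 3 is not a minimax bound.

## 6 Conclusions

On almost every finite CMDP with a binding constraint, the regularized primal-dual update has last-iterate complexity $\tilde\Theta(\epsilon^{-4})$ with constant parameters, and its best rate valid at all times is $\Theta(N^{-1/4})$. A final ramp tuned to the target accuracy brings the exponent arbitrarily close to $2$. It remains open whether such a gain is possible uniformly over instances. Data-dependent schedules and separate primal and dual step sizes are also outside our results.

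## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- D. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.
- S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*, 2022.
- D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively. *NeurIPS*, 2020.
- A. Lenard. Adiabatic invariance to all orders. *Ann. Phys.*, 1959.
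- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026a.
- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026b.
- P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- W. U. Mondal, V. Aggarwal. Sample-efficient constrained reinforcement learning with general parameterization. *NeurIPS*, 2024.
- [MA] W. U. Mondal, V. Aggarwal. Last-iterate convergence of general parameterized policies in constrained MDPs. *TMLR*, 2026. arXiv:2408.11513.
- A. Montenegro, M. Mussi, M. Papini, A. M. Metelli. Last-iterate global convergence of policy gradients for constrained reinforcement learning. arXiv:2407.10775, 2024.
- A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
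- A. Naskar et al. Beyond uniform Fisher non-degeneracy. arXiv:2612.38297, 2026.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*, 2020.
- S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
- T. Zheng, J. Li, A. M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.

## A Proof of Lemma 1

Standard facts (F1)–(F6) are collected in Appendix J. For almost every $c$, no deterministic policy has $J_c^\pi=0$. Fix such a $c$. Since $J_c^\pi$ is maximized by a deterministic policy, feasibility implies strict feasibility. The feasible occupancy measures form a polytope, so the solution is unique for all $r$ outside finitely many hyperplanes.

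If $J_c^{\pi^*}>0$, then $\nu^{\pi^*}$ would be a local, and hence global, maximizer of the unconstrained linear program. This is excluded. So $J_c^{\pi^*}=0$, and $\pi^*$ is not deterministic. Fubini's theorem completes the proof. ∎

## B Proof of Lemma 2

By (F3), $\pi^*$ maximizes $J^\pi_{r+\lambda^*c}$. Since $\rho>0$, it is optimal from every state, which gives (a).

Let $\pi$ be a deterministic policy that picks in each state a supported action with $A_c^{\pi^*}\ge0$. By (F2) it is feasible. If $\varpi=0$ or $\lambda^*=0$, then (a) shows that $A_r^{\pi^*}$ vanishes on supported pairs. Then $\pi$ is optimal, contrary to Assumption 1. The rest of (b) is (F3).

The occupancy measures that use only supported pairs form a polytope with $\nu^{\pi^*}$ in its relative interior. Its dimension is the number of supported pairs minus $|\mathcal S|$, which is at least one. By (a) and (F2), each of its points with $J_c=0$ is optimal. Uniqueness forces the dimension to be one, which is (c).

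The only occupancy measure with $J_r\ge J_r^{\pi^*}$ and $J_c\ge0$ is $\nu^{\pi^*}$. Hence (F5) gives $\|\nu^\pi-\nu^{\pi^*}\|\le C\,\mathrm{Err}(\pi)$. Both inequalities in (d) now follow from (F1). ∎

## C Proof of Lemma 3

The array $\pi(a|s)A^\pi_{r+\lambda^*c}(s,a)$ is Lipschitz in $\pi$ and vanishes at $\pi^*$. So (F2) gives $\|\nabla f\|\le Ce(\theta)$. Likewise, $\|u-u^*\|+\|\nabla J_c-v^*\|\le Ce(\theta)$. The derivatives of $u$ and $h$ in $\theta$ are bounded. For $h$ this holds because $p\log p$ is bounded on $[0,1]$. By (2),
$$\|\nabla\mathcal G_\tau(z)-L\|\le C(e(\theta)+|y|+\tau).$$
On the segment from $\theta$ to $\theta'$, the policy is proportional to $\pi_\theta^{1-t}\pi_{\theta'}^t$. Each unnormalized entry lies between the corresponding entries of $\pi_\theta$ and $\pi_{\theta'}$. Normalizing moves a row, in $\ell_1$, by the deviation of its sum from one. Thus $e\le C(e(\theta)+e(\theta'))$ on the segment, and integration gives (a).

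Take $R_0$ below half the smallest positive entry of $\pi^*$. Then $|x|\le Ce(\theta)$, and so $\langle v^*,\theta\rangle=\mathcal O(1)$. Also $\langle v^*,f\rangle=\mathcal O(e(\theta))$, because $\langle v^*,A^*\rangle=0$. Now (5) follows from (2).

Given its first pair $(s,a)$, a rollout has mean cost $Q_c^\pi(s,a)$. Its variance is therefore at least $\sum_{s,a}\rho(s)\pi(a|s)A_c^\pi(s,a)^2$. This is continuous in $\pi$ and positive at $\pi^*$, so it suffices to decrease $R_0$. The upper bounds on $\xi_k^\lambda$ in (6) hold because the cost of a rollout is bounded by its geometric length. ∎

## D Proof of Lemma 4

Write $w=W_i+\bar\tau_i$, and take $w_0\le1/(2\Gamma)$. Note that $\sum_{I_i}\eta_k\|\beta_k\|\le M\sigma_i^2\le Mw$.

**Step 1: the policy stays close.** Suppose $e_k\le R_0$ for $k_i\le k<j$, where $j\le k_{i+1}$. For those $k$, (2) gives
$$\theta_{k+1}=(1-\Gamma\eta_k\tau_k)\theta_k+\eta_k\big(\mathcal O(1)+\beta_k^\theta+\xi_k^\theta\big),$$
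where the superscript denotes the primal component. By (F6), $\theta_j=p\,\theta_{k_i}+q$ with $1-\Gamma w\le p\le1$ and $\|q\|\le C(T_0+w)$. Hence $\pi_{\theta_j}\propto\pi_{\theta_{k_i}}^p\exp(q)$.

The normalization of $\pi^p\exp(q)$ is continuous at $(\pi,p,q)=(\pi^*,1,0)$, and $e_{k_i}\le w$. So $e_j\le R_0$ if $T_0$ and $w_0$ are small enough. Fix such a $T_0$. Induction gives the first claim.

**Step 2: the multiplier is accurate on average.** We have $\varpi\,(x(\theta_{k+1})-x(\theta_k))=\eta_k\langle v^*,\omega_k\rangle$. Sum over $I_i$ and use Lemma 3(b) to obtain $|\sum_{I_i}\eta_ky_k|\le Cw$.

**Step 3: the multiplier moves little.** Write $\lambda_{k+1}=\mathcal P_\Lambda[\lambda_k+t_k]$, with $t_k=\eta_k(\xi_k^\lambda-J_c(\theta_k)-\tau_k\lambda_k)$. Since $|J_c(\theta_k)|\le Ce_k$, the sum of $t_k$ over any subinterval of $I_i$ is $\mathcal O(w)$.

Suppose $k_i\le j<j'\le k_{i+1}$ and $\lambda_{j'}>\lambda_j$. Let $l$ be the last index in $[j,j')$ with $\lambda_l\le\lambda_j$. For $l\le k<j'$ we have $\lambda_{k+1}>0$, so $\lambda_{k+1}\le\lambda_k+t_k$. Hence $\lambda_{j'}-\lambda_j\le Cw$. The case $\lambda_{j'}<\lambda_j$ is symmetric.

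Steps 2 and 3 give $|y_k|\le Cw$. Decrease $w_0$ so that this is at most $\lambda^*/2$. Each $\lambda_{k+1}$ is then interior to $\Lambda$, so it was not projected. ∎

## E Proof of Lemma 5

**(a)** For $\lambda\in\Lambda$ we have $\mathcal L_\tau(\pi^*,\lambda_\tau^*)\le\mathcal L_\tau(\pi_\tau^*,\lambda)$, and so $J_r^{\pi^*}\le J^{\pi_\tau^*}_{r+\lambda c}+C\tau$. Take $\lambda=0$. Then take $\lambda=2\lambda^*$ and use $J^{\pi^*_\tau}_{r+\lambda^*c}\le J_r^{\pi^*}$. These give $\mathrm{Err}(\pi_\tau^*)\le C\tau$, so $\|\pi_\tau^*-\pi^*\|\le C\tau$.

The NPG vanishes at the saddle point, so (5) gives $|\lambda_\tau^*-\lambda^*|\le C\tau$. The formula for $\log\pi_\tau^*$ follows from (F4). If $A^*(s,a)=0$, it shows that $\pi_\tau^*(a|s)\ge1/C$. Letting $\tau\to0$ shows that $(s,a)$ is supported.

**(b)** The first bound follows from (a), Pinsker's inequality and $d^\pi\ge(1-\gamma)\rho$. For the second, fix a state and let $p,p',q$ be the rows of $\pi_\tau^*,\pi^*_{\tau/2},\pi_\theta$. Put $t=p'/p-1$ and $l=\log(p/q)$. By (a), $|t|\le C$. Also $\sum_a pt^2\le C\tau^2$, since $t=\mathcal O(\tau)$ on supported actions and $p$ is exponentially small on the others. Now
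$$\mathrm{KL}(p'\|q)=\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|q)+\sum_a p\,t\,l .$$
We have $\mathrm{KL}(p'\|p)\le\sum_a pt^2$ and $|tl|\le t^2+C\min\{l^2,|l|\}$. Moreover,
$$\mathrm{KL}(p\|q)=\sum_a p\,(\exp(-l)-1+l)\ge\tfrac13\sum_a p\min\{l^2,|l|\}.$$
So $\mathrm{KL}(p'\|q)\le C(\mathrm{KL}(p\|q)+\tau^2)$. The state weights in the two potentials are comparable, and (a) handles the dual term.

**(c)** Drop the index $k$. Let $\mathcal K(\theta)$ be the first term of $\Phi^\tau$, and put $\bar y=\lambda-\lambda_\tau^*$ and $g=r+\lambda c+\tau\psi_\theta$. Since $\lambda^*_\tau$ is interior, $J_c^{\pi_\tau^*}=-\tau\lambda_\tau^*$. By (F2) and the saddle point property,
$$\begin{aligned}\langle\nabla\mathcal K,\omega_\tau^*\rangle=J_g^{\pi_\theta}-J_g^{\pi_\tau^*}&=\mathcal L_\tau(\pi_\theta,\lambda_\tau^*)-\mathcal L_\tau(\pi_\tau^*,\lambda_\tau^*)-\Gamma\tau\mathcal K+\bar y\,\big(J_c(\theta)-J_c^{\pi^*_\tau}\big)\\&\le-\tau\mathcal K+\bar y\,(J_c(\theta)+\tau\lambda_\tau^*).\end{aligned}$$
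Up to row constants, $\omega_\tau^*=\Gamma\tau\psi_\theta+\mathcal O(1)$. For $0\le t\le\eta$ and $\Gamma\tau\le\frac12$, the policy $\pi_t$ at $\theta+t\omega_\tau^*$ therefore satisfies $\pi_t\le C\sqrt{\pi_\theta}$. The second derivative of $\mathcal K$ in $t$ is an average over states of $\mathrm{Var}_{\pi_t}(\omega_\tau^*)$. This is at most $C$, because $\sqrt p\log^2p$ is bounded.

The gradient and Hessian of $\mathcal K$ are bounded. So, by Assumption 2, replacing $\omega^*_\tau$ with $\omega_k$ changes the expectation by $\mathcal O(\eta^2)$. Thus
$$\mathbf E_k\mathcal K(\theta_{k+1})\le(1-\eta\tau)\mathcal K+\eta\bar y\,(J_c(\theta)+\tau\lambda_\tau^*)+C\eta^2 .$$
Since the projection is nonexpansive,
$$\tfrac12\mathbf E_k(\lambda_{k+1}-\lambda_\tau^*)^2\le\tfrac12\bar y^2-\eta\bar y\,(J_c(\theta)+\tau\lambda)+C\eta^2 .$$
Adding the two inequalities proves (c). ∎

## F Proof of Lemma 6

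The constants $C$ below do not depend on $\kappa$, which is chosen small at the end. Primes refer to the second run. Sums over $k$ run over $k_0\le k<k_{m+1}$ unless indicated.

**Step 1: the total damping is small.** By (6) and Doob's inequality, $\mathbf E[\mathbf 1_{\mathcal B}\sum_{i\le m}(W_i+W_i')]\le C\kappa$. So the event
$$\mathcal B_1=\mathcal B\cap\Big\{\sum_{i\le m}(W_i+W_i')\le\sqrt\kappa\Big\}$$
has probability at least $1-C\sqrt\kappa>0$. Since $\bar\tau_i\le2\kappa$, Lemma 4 applies on $\mathcal B_1$ to every block of both runs. Summing the unprojected dual updates gives
$$\frac{\lambda^*}2\sum_{i\le m}\bar\tau_i\le\sum_k\eta_k\tau_k\lambda_k=y_{k_0}-y_{k_{m+1}}+\sum_k\eta_k\big(\xi_k^\lambda-J_c(\theta_k)\big)\le C\sqrt\kappa .$$
This proves the first conclusion. Put $g_k=e_k+e_k'+|y_k|+|y_k'|+\tau_k$. Applying Lemma 4 again,
$$\sum_k\eta_kg_k\le C\sqrt\kappa\quad\text{on }\mathcal B_1.\tag{7}$$

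**Step 2: the difference is a rotating martingale.** Let $D_k=z_k-z_k'$ and $\zeta_k=\xi_k-\xi_k'$. On $\mathcal B_1$, Lemma 3(a) gives
$$D_{k+1}=(I+\eta_kL)D_k+\eta_k(\zeta_k+q_k),\qquad\|q_k\|\le Cg_k\|D_k\|+2M\eta_k/b_k.\tag{8}$$
Let $\Pi_k=\prod_{k_0\le j<k}(1+\mathrm i\varpi\eta_j)$. The numbers $p_k=|\Pi_k|\ge1$ are nondecreasing. Define
$$\varsigma^2=\Delta^2+\sum_{k<k_m}\frac{\eta_k^2}{b_kp_{k+1}^2}.$$
Then
$$p_{k_m}^2\varsigma^2\ge\Delta^2+\sum_{i<m}\sigma_i^2,\qquad\sum_{k<k_{m+1}}\frac{\eta_k^2}{b_kp_{k+1}^2}\le\varsigma^2+\frac{\sigma_m^2}{p_{k_m}^2}\le5\varsigma^2,\tag{9}$$
where the last step uses the hypothesis on $\sigma_m$. Consider the martingales
$$\mathsf M_k=-\mathrm i\Delta+\sum_{k_0\le j<k}\frac{\eta_j\mathsf Z(\zeta_j)}{\Pi_{j+1}},\qquad\widetilde{\mathsf M}_k=\sum_{k_0\le j<k}\frac{\eta_j\mathsf Y(\zeta_j)}{p_{j+1}} .$$
Let $X=\max_k(|\mathsf M_k|+\|\widetilde{\mathsf M}_k\|)$ and $U=\max_k\|D_k\|/p_k$, over $k_0\le k\le k_{m+1}$. By (6), (9) and Doob's inequality, $\mathbf EX^2\le C\varsigma^2$.

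The Cauchy–Schwarz inequality gives $\sum_k\eta_k^2/(b_kp_{k+1})\le\sqrt5\,\kappa\varsigma$. With (7), we get $\sum_k\eta_k\|q_k\|/p_{k+1}\le C\sqrt\kappa\,(U+\varsigma)$ on $\mathcal B_1$. Apply $\mathsf Z$ and $\mathsf Y$ to (8), and use (4), $\mathsf Y(D_{k_0})=0$ and (F6). On $\mathcal B_1$,
$$\Big|\frac{\mathsf Z(D_k)}{\Pi_k}-\mathsf M_k\Big|\le C\sqrt\kappa\,(U+\varsigma),\qquad\frac{\|\mathsf Y(D_k)\|}{p_k}\le2X+C\sqrt\kappa\,(U+\varsigma).$$
For small $\kappa$ these imply $U\le C(X+\varsigma)$. The event $\mathcal B_2=\mathcal B_1\cap\{X\le\kappa^{-1/4}\varsigma\}$ has probability at least $1-C\sqrt\kappa$. On it,
$$|\mathsf Z(D_k)/\Pi_k-\mathsf M_k|\le C\kappa^{1/4}\varsigma\qquad(k_0\le k\le k_{m+1}).\tag{10}$$

**Step 3: the martingale is not small.** Since $|\mathsf Z(\zeta_k)|\ge|\zeta_k^\lambda|$, the square function of $\mathsf M_{k_m}$ is at least
$$\mathsf S=\Big(\Delta^2+\sum_{k<k_m}\eta_k^2(\zeta_k^\lambda)^2/p_{k+1}^2\Big)^{1/2}.$$
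Conditional independence and (6) give $\|\mathsf S\|_{L^2}\ge\varsigma/C$. Minkowski's inequality and (6) give $\|\mathsf S\|_{L^4}\le C\varsigma$. By Hölder's inequality, $\|\mathsf S\|_{L^2}\le\|\mathsf S\|_{L^{3/2}}^{3/5}\|\mathsf S\|_{L^4}^{2/5}$, so $\|\mathsf S\|_{L^{3/2}}\ge\varsigma/C$.

Burkholder's inequality (F6) now gives $\|\mathsf M_{k_m}\|_{L^{3/2}}\ge\varsigma/C$. Since $(\mathbf E|\mathsf M_{k_m}|^{3/2})^2\le\mathbf E|\mathsf M_{k_m}|\,\mathbf EX^2$, it follows that $\mathbf E|\mathsf M_{k_m}|\ge\varsigma/C$.

**Step 4: the rotation exposes it in the policy.** Put $\phi_k=\Pi_k/p_k$. The angle between $\phi_{k_m}$ and $\phi_{k_{m+1}}$ is $\sum_{I_m}\arctan(\varpi\eta_k)$, which lies in $[\varpi T_0/2,1]$. Hence every $w\in\mathbb C$ satisfies
$$|w|\le C\big(|\mathrm{Re}(\phi_{k_m}w)|+|\mathrm{Re}(\phi_{k_{m+1}}w)|\big).$$
By conditional Jensen, $\mathbf E|\mathrm{Re}(\phi_{k_{m+1}}\mathsf M_{k_{m+1}})|\ge\mathbf E|\mathrm{Re}(\phi_{k_{m+1}}\mathsf M_{k_m})|$. So $\mathbf E|\mathrm{Re}(\phi_k\mathsf M_k)|\ge\varsigma/C$ for some $k\in\{k_m,k_{m+1}\}$.

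By Cauchy–Schwarz, the complement of $\mathcal B_2$ contributes at most $C\kappa^{1/4}\varsigma$ to this expectation. For small $\kappa$, (10) therefore gives
$$\mathbf E\big[|\mathrm{Re}\,\mathsf Z(D_k)|\,\mathbf 1_{\mathcal B_2}\big]\ge p_k\varsigma/C .$$
On $\mathcal B_2$, Lemma 3(b) gives $|\mathrm{Re}\,\mathsf Z(D_k)|=|x(\theta_k)-x(\theta'_k)|\le C(e_k+e'_k)$. Thus $p_k\varsigma\le C\epsilon_m$, and (9) finishes the proof. ∎

## G Proof of Theorem 1

**(a)** Every block has $\lceil T_0/\eta\rceil$ iterations, and all $\sigma_i^2$ equal one number in $[T_0\eta,2T_0\eta]$. So the last hypothesis of Lemma 6 always holds.

By Lemma 5(b), there is a constant $\Phi_*\in(0,1]$ such that $\Phi^\tau\le\Phi_*$ implies $e\le R_0$. Start a run at $(\theta_\tau^*,\lambda_\tau^*+\Delta)$. For $m\ge1$, let $n=(m+1)\lceil T_0/\eta\rceil$, and let $\mathcal B$ be the event that $\Phi^\tau(z_j)\le\Phi_*$ for all $j\le n$.

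Stop the run when $\Phi^\tau$ first exceeds $\Phi_*$. By Lemma 5(c), the stopped potential has expectation at most $C(\Delta^2+m\eta)$ up to time $n$. Hence, for $j\le n$,
$$\Pr(\mathcal B^c)\le C(\Delta^2+m\eta),\qquad\mathbf E[e_j\mathbf 1_{\mathcal B}]\le C(\tau+\Delta+\sqrt{m\eta}).\tag{11}$$
The Markov property at time $j$, the assumed guarantee and Lemma 2(d) give
$$\mathbf E[e_{K+j}\mathbf 1_{\mathcal B}]\le\mathbf E\big[e_{K+j}\mathbf 1\{\Phi^\tau(z_j)\le1\}\big]\le C\epsilon\qquad(j\le n).\tag{12}$$
For a pair of runs, we intersect the two events $\mathcal B$.

*The parameters are small.* Start with $\Delta=0$, and form a $0$-pair at $k_0=K$. By (12), we may take every $\epsilon_i=C\epsilon$. For small $\kappa_0$ and $\epsilon$, Lemma 6 applies with $m=1$ and gives $\eta\le C\epsilon^2$.

Now $\epsilon_i+\sigma_i\le C\epsilon$. So the lemma also applies with $m=\lfloor\kappa_1/\epsilon\rfloor$, for a small constant $\kappa_1$. It gives $mT_0\tau\le1$ and $mT_0\eta\le C\epsilon^2$. Hence $\tau\le C\epsilon$ and $\eta\le C\epsilon^3$.

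*The run is long.* Take $k_0=0$ and independent runs from $(\theta_\tau^*,\lambda^*_\tau+B\epsilon)$ and $(\theta^*_\tau,\lambda_\tau^*)$, where $B\ge1$. Let $m\ge1$ be least with $k_m\ge K$. Suppose $m\le\kappa_2/\epsilon$, where $\kappa_2\le1$.

By (11), we may take $\epsilon_i=CB\epsilon$ for $i<m$. By (12), we may take $\epsilon_m=C\epsilon$. These constants $C$ do not depend on $B$. If $B\kappa_2$ and $\epsilon$ are small enough, Lemma 6 applies and gives $B\epsilon\le C\epsilon$. Choosing first $B$ large and then $\kappa_2$ small yields a contradiction. Thus $\kappa_2/\epsilon<m\le1+\eta K/T_0$, and $\eta K\ge1/(C\epsilon)$.

**(b)** When $R=\infty$, iterating Lemma 5(c) gives
$$\mathbf E\Phi^\tau(z_k)\le\exp(-\eta\tau k)\,\mathbf E\Phi^\tau(z_0)+C\eta/\tau.\tag{13}$$
Take $\eta=\tau^3$ and $K=\lceil2\tau^{-4}\log(1/\tau)\rceil$. By Lemmas 5(b) and 2(d), the expected error is at most $C\tau$. Choose $\tau=\epsilon/C$. ∎

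## H Proof of Theorem 2

**(a)** Suppose $\mathbf Ee_k\le\delta N_k^{-1/4}$ for all large $k$. By Lemma 2(d), it suffices to show that $\delta\ge1/C$. Form blocks from a large $k_0$, and put $n_i=N_{k_i}$ and $\epsilon_i=2\delta n_i^{-1/4}$. Then $\epsilon_i$ decreases to zero and $0<\sigma_i^2\le2\kappa_0$. We may assume $\epsilon_i,\sigma_i\le\kappa/4$. We apply Lemma 6 to $0$-pairs, with $\mathcal B$ the whole space.

Given $i$, let $j\ge i$ be the first index with $\sigma_{j+1}\le2\sigma_j$. It exists because the $\sigma_l$ are positive and bounded. Lemma 6 on the blocks $I_j,I_{j+1}$ gives
$$\sigma_i\le\sigma_j\le C\epsilon_{j+1}\le C\epsilon_i.\tag{14}$$
Consequently, there is a constant $\kappa_3>0$ such that, for $i<j$,
$$\sum_{l=i}^j\epsilon_l\le\kappa_3\quad\Longrightarrow\quad\sum_{l=i}^{j-1}\sigma_l^2\le C\epsilon_j^2.\tag{15}$$
Indeed, if $\sigma_j^2\le4\sum_{l=i}^{j-1}\sigma_l^2$, this follows from Lemma 6 and (14). Otherwise it follows from (14) alone.

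If $\sum_l\epsilon_l$ were finite, we could fix a large $i$ and let $j\to\infty$ in (15). This would give $\sigma_i=0$, which is false. So the sum diverges.

Choose $i$ with $\epsilon_i\le\kappa_3/4$, and the largest $j$ with $\sum_{l=i}^j\epsilon_l\le\kappa_3$. Then $\sum_{l=i}^{j-1}\epsilon_{l+1}\ge\kappa_3/2$. Within each block, Cauchy–Schwarz gives $T_0\le\sigma_l\sqrt{n_{l+1}-n_l}$. Applying it again across blocks,
$$\Big(\frac{T_0\kappa_3}2\Big)^2\le\sum_{l=i}^{j-1}\sigma_l^2\;\sum_{l=i}^{j-1}(n_{l+1}-n_l)\,\epsilon_{l+1}^2\le C\epsilon_j^2\cdot8\delta^2\sqrt{n_j}=32\,C\delta^4 .$$
Hence $\delta\ge1/C$.

**(b)** Use stages $j=j_0,j_0+1,\dots$, with $j_0$ large. Stage $j$ has $\tau=2^{-j}$, $\eta=\tau^3$, batch size one, and $B\,16^j$ iterations. Let $F_j$ be the expectation of $\Phi^{2^{-j}}$ at its start. By (13) and Lemma 5(b),
$$F_{j+1}\le C\big(\exp(-B)F_j+4^{-j}\big).$$
Choose an integer $B$ with $C\exp(-B)\le1/8$. Then $4^jF_j$ is bounded. By (13) and Lemma 5(b), $2^j$ times the expected error is bounded throughout stage $j$, uniformly in $j$. In that stage $N_k=\mathcal O(16^j)$, which proves the claim. ∎

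## I Proof of Theorem 3

Let $\epsilon$ be small. Reindex so that the ramp occupies $0\le k<n=\lceil1/(\eta\tau)\rceil$, with $\tau_k=\tau\varphi(\eta\tau k)$. By (13), $\mathbf E\Phi^\tau(z_0)\le C\epsilon^2$.

**Step 1: reduction to the plane.** Put $Z=x-\mathrm iy$, and let $\mu$ be the sum of $\pi_\theta(a|s)$ over unsupported pairs. Let $\tilde\pi$ be $\pi_\theta$ restricted to supported pairs and renormalized. By Lemma 2(c), $\tilde\pi$ is a smooth function of $x$ alone. Also $\|\pi_\theta-\tilde\pi\|\le C\mu$, so $e(\theta)\le C(|x|+\mu)$.

In the drift $\mathsf Z(\mathcal G_{\tau'}(z))$, evaluate $f,u,h,J_c$ at $\tilde\pi$ in place of $\pi_\theta$. Since $\langle v^*,\theta\rangle$ is affine in $x$, the result is a smooth function $\mathcal R(Z,\tau')$ of three real variables. For $\mu\le\frac12$,
$$\mathsf Z(\mathcal G_{\tau'}(z))=\mathcal R(Z,\tau')+\mathcal O\big(\mu+\tau'\mu\log(1/\mu)\big),\tag{16}$$
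where the logarithm comes from the entropy in $h$.

At $\tilde\pi$ we have $\langle v^*,f\rangle=0$, $\langle v^*,u\rangle=\varpi^2+\mathcal O(|x|)$ and $J_c=\varpi x+\mathcal O(x^2)$. So $\mathcal R(Z,0)=\mathrm i\varpi Z+\mathcal O(|Z|^2)$. When $Z,Z',\tau'$ are all $\mathcal O(\tau)$, it follows that
$$\mathcal R(Z,\tau')-\mathcal R(Z',\tau')=\mathrm i\varpi(Z-Z')+\mathcal O(\tau|Z-Z'|).\tag{17}$$

**Step 2: a reference path.** Let $J=\lceil1/\alpha\rceil$. We construct $\bar Z(t)=\sum_{j=1}^J\tau^jZ^{(j)}(t)$ such that, uniformly in $t$,
$$\tau\,\frac{d\bar Z}{dt}=\mathcal R(\bar Z,\tau\varphi)+\mathcal O(\tau^{J+1}).\tag{18}$$
Put $Z^{(0)}=0$ and expand $\mathcal R$ at the origin. Matching the coefficient of $\tau^j$ expresses $\mathrm i\varpi Z^{(j)}$ as $dZ^{(j-1)}/dt$ plus a polynomial, without constant term, in $\varphi$ and the real and imaginary parts of $Z^{(1)},\dots,Z^{(j-1)}$. This defines the $Z^{(j)}$ recursively. Each is smooth, constant on $[0,\frac14]$, and zero on $[\frac34,\infty)$.

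Let $\bar Z_k=\bar Z(\eta\tau k)$. Then $\bar Z_k=\mathcal O(\tau)$ and $\bar Z_n=0$. Since $\tau^J\le\epsilon$,
$$\bar Z_{k+1}=\bar Z_k+\eta\,\mathcal R(\bar Z_k,\tau_k)+\mathcal O(\eta\tau\epsilon).\tag{19}$$
Let $Z^*$ be the coordinate of $(\theta^*_\tau,\lambda^*_\tau)$. By Lemma 5(a) and (16), $Z^*=\mathcal O(\tau)$ and $\mathcal R(Z^*,\tau)=\mathcal O(\epsilon)$. By (18) at $t=0$, $\mathcal R(\bar Z_0,\tau)=\mathcal O(\epsilon)$. So (17) gives $|Z^*-\bar Z_0|\le C\epsilon$.

**Step 3: tracking.** Let $\Pi_k=(1+\mathrm i\varpi\eta)^k$. Since $\eta^2n\le2\epsilon^2$, we have $1\le|\Pi_k|\le2$ for $k\le n$. Define
$$X=\epsilon+\sqrt{\Phi^\tau(z_0)}+\max_{k\le n}\Big\|\sum_{j<k}\eta\xi_j\Big\|+\max_{k\le n}\Big|\sum_{j<k}\frac{\eta\,\mathsf Z(\xi_j)}{\Pi_{j+1}}\Big|.$$
By Doob's inequality, $\mathbf EX^2\le C\epsilon^2$. Hence $\Pr(X>\tau^2)\le C\epsilon^{2-4\alpha}\le C\epsilon$.

Work on the event $X\le\tau^2$, and put $d_k=Z_k-\bar Z_k$. Pinsker's inequality and Step 2 give $|d_0|\le CX$. Since $\sum_a(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$, Lemma 5(a) gives $\mu_0\le CX^2$.

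Suppose inductively that $\mu_k,|d_k|\le\tau$ for all $k<j$. Then $e_k+|y_k|\le C\tau$ for those $k$. Take an unsupported action $a$ and a supported action $a'$ at a state $s$, and put $l_k=\theta_k(s,a)-\theta_k(s,a')-2\log X$. Then $l_0\le C$. By (2) and $\epsilon\le X\le1$,
$$l_{k+1}=(1-\Gamma\eta\tau_k)\,l_k+\eta\big[\Gamma A^*(s,a)+\mathcal O(\tau\log\tfrac1\epsilon)\big]+\eta\big(\xi_k^\theta(s,a)-\xi_k^\theta(s,a')\big).$$
The bracket is negative by Lemma 5(a). So (F6) gives $l_k\le C$, and hence $\mu_k\le CX^2$, for $k\le j$.

The remainder in (16) is therefore $\mathcal O(X^2)=\mathcal O(\tau X)$. By (17) and (19), for $k<j$ and before projection,
$$d_{k+1}=(1+\mathrm i\varpi\eta)\,d_k+\eta\,\mathsf Z(\xi_k)+\mathcal O\big(\eta\tau(|d_k|+X)\big).$$
Divide by $\Pi_{k+1}$ and sum. Since $\eta\tau n\le2$, Gronwall's inequality gives $|d_j|\le CX$. In particular, the multiplier before projection is interior, so it is not projected. The bounds $\mu_j\le CX^2$ and $|d_j|\le CX$ are both below $\tau$, which closes the induction.

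Finally, $\bar Z_n=0$ gives $e_n\le C(|d_n|+\mu_n)\le CX$ on this event. Therefore $\mathbf E[\mathrm{Err}(\pi_{\theta_n})]\le C\,\mathbf EX+C\Pr(X>\tau^2)=\mathcal O(\epsilon)$. ∎

## J Auxiliary Lemmas

**(F1)** Occupancy measures form a polytope whose vertices come from deterministic policies. Since $d^\pi\ge(1-\gamma)\rho>0$, the map $\pi\mapsto\nu^\pi$ is a bi-Lipschitz bijection onto it. For a fixed utility, all value functions are smooth in $\pi$.

**(F2)** (Agarwal et al., 2021.) For a fixed utility $g$,
$$J_g^{\pi'}-J_g^\pi=\Gamma\,\mathbf E_{\nu^{\pi'}}[A_g^\pi],\qquad\frac{\partial V_g^{\pi_\theta}(s')}{\partial\theta(s,a)}=\Gamma\,d_{s'}^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A_g^{\pi_\theta}(s,a),$$
where $d^{\pi}_{s'}$ is the state occupancy measure started from $s'$.

**(F3)** (Ding et al., 2023; [MA, Lemmas 1 and 10].) Under strict feasibility, $(\pi^*,\lambda^*)$ is a saddle point of $J^\pi_{r+\lambda c}$, with $\lambda^*J_c^{\pi^*}=0$ and $\lambda^*\le\Gamma/c_{\rm slat}$. For $\tau>0$, $\mathcal L_\tau$ has a unique saddle point with $\lambda\in\Lambda$.

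**(F4)** (Cen et al., 2022.) The maximizer of $J_g^\pi+\tau\mathcal H(\pi)$ is $\exp((Q_\tau-V_\tau)/\tau)$. The soft optimal values $Q_\tau,V_\tau$ are within $\Gamma\tau\log|\mathcal A|$ of the optimal values for $g$, which are $\Gamma$-Lipschitz in $g$ in the supremum norm.

**(F5)** (Hoffman, 1952.) For a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times its total violation.

**(F6)** (Abel summation.) For monotone weights $w_k\in[0,1]$ and vectors $a_k$,
$$\Big\|\sum_{k\le n}w_ka_k\Big\|\le2\max_{j\le n}\Big\|\sum_{k\le j}a_k\Big\|.$$
(Burkholder, 1966.) For a real or complex martingale $\mathsf M_0,\dots,\mathsf M_n$, the square function $(|\mathsf M_0|^2+\sum_{k<n}|\mathsf M_{k+1}-\mathsf M_k|^2)^{1/2}$ has $L^{3/2}$ norm at most an absolute constant times $\|\mathsf M_n\|_{L^{3/2}}$.
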